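# Characterizing Probability Distributions by Extremal Problems: Symmetric Convex Bodies and a Criterion on the Line

Claude

*Autonomous unpublished manuscript*

For every centrally symmetric convex body $K$ we construct a smooth, compactly supported function $u$ such that $E[u(X-Y)]$, with $X$ and $Y$ independent and identically distributed, is minimal exactly when $X$ is uniform on a translate of $K$. The main step is to show that the characteristic function of this law divides every entire function vanishing at its real zeros. On the line, with mean and variance fixed and $u$ continuous of at most quadratic growth, we determine which laws can be so characterized among those satisfying Cheeger's inequality and a mild endpoint condition.

*Key words and phrases.* Characterizations of probability distributions, convex bodies, interaction energy, zeros of characteristic functions.

## 1. Introduction

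This article concerns the inverse problem raised in Examples 4 and 5 of Mattner (1993): given a probability law, find an extremal problem which it alone solves. Let $X$ and $Y$ be independent random vectors in $\mathbb R^d$ with law $\nu$, and put
$$I_u(\nu)=E[u(X-Y)].$$
Mattner reports that kernels depending on $X$ and $Y$ separately can characterize any sufficiently regular law. For the translation invariant functionals $I_u$ he gives one positive and one negative result. Under a second moment constraint, the Newtonian kernel characterizes the uniform law on a ball, whereas no $u$ of at most quadratic growth characterizes the normal law.

**EXAMPLE 1** Can the ball be replaced by another convex body, say an octahedron?

Minimizers of $I_u$ have since been computed for many particular kernels. They live on balls and spheres (Frank and Matzke (2025)), on ellipses (Carrillo et al. (2020)), or on the vertices of a simplex (Davies, Lim and McCann (2023)). Cohn and Kumar (2009) treated the inverse problem for configurations with a prescribed finite number of points. I know of no earlier result for general convex bodies. Our main result is the following.

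**THEOREM 1** *Let $K=-K$ be a compact convex set with nonempty interior in $\mathbb R^d$, $d\ge1$. There is an even function $u\in C_c^\infty(\mathbb R^d)$ such that $\nu$ minimizes $I_u$ among all probability measures if and only if $\nu$ is the uniform law on a translate of $K$.*

Neither regularity of $K$ nor a moment constraint is needed. The function $u$ depends on $K$ and is in general not radial. Symmetry cannot simply be omitted, even if reflections are allowed as well as translations. Indeed, for a triangle $T$, the uniform laws on $T\times T$ and $T\times(-T)$ give the same law of $X-Y$ (Bianchi (2005)).

Write $\hat\mu(\zeta)=\int e^{i\zeta\cdot x}d\mu(x)$ and $Z(\mu)=\{\xi\in\mathbb R^d:\hat\mu(\xi)=0\}$. If the Fourier transform of $u$ is a positive measure on $Z(\mu)$, then $\mu$ minimizes $I_u$. This device is familiar from the theory of classical ground states; see Sütő (2011). The difficulty is uniqueness, which requires $\hat\mu$ to have enough real zeros. It always does for the bodies above.

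**THEOREM 2** *Let $\mu$ be the uniform law on a body $K$ as in Theorem 1. Every entire function on $\mathbb C^d$ that vanishes on $Z(\mu)$ is the product of $\hat\mu$ and an entire function.*

For smooth bodies of positive curvature, Kobayashi (1989) described the distant zeros of $\hat\mu$ on the complex lines spanned by real directions. Bianchi (2016) weakened the smoothness assumption and raised the question of the possible factors of $\hat\mu$. For symmetric bodies in the plane, the reality of the zeros on such lines goes back to Pólya (1918). In higher dimensions a single line may carry no real zero at all: on an axis of the octahedron, $\hat\mu$ equals $6(t-\sin t)/t^3>0$. Our proof therefore does not try to locate zeros. It shows that $\hat\mu$ has no nonconstant nonnegative factor.

Section 2 passes from real zeros to extremal problems, and Section 3 proves Theorem 2. Section 4 completes Example 1, treats Cantor laws, and gives the criterion on the line.

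## 2. A General Method

Let $D=(\partial_1,\dots,\partial_d)$, with derivatives taken in the sense of Schwartz.

**THEOREM 3** *Let $\mu$ be a probability measure with compact support, and let $B=\prod_j[l_j,r_j]$ be the smallest box containing the support. Assume that*

*(a) $\hat\mu$ divides every entire function vanishing on $Z(\mu)$;*

*(b) for some $c>0$ and $N\ge0$, each of the sets $\{x_j\le l_j+\varepsilon\}$ and $\{x_j\ge r_j-\varepsilon\}$ has $\mu$-measure at least $c\varepsilon^N$ for $0<\varepsilon\le1$.*

*Then there is an even $u\in C_c^\infty(\mathbb R^d)$ for which the minimizers of $I_u$ are exactly the translates of those probability measures that have the form $P(D)\mu$. Here $P$ is a real polynomial with $P(0)=1$, of degree at most $N$ in each variable.*

Two cases illustrate (a). The uniform law on $[-1,1]$ has the simple zeros $\pi k$, $k\ne0$, and satisfies it. Its convolution square has the same zeros, now double, and does not.

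PROOF. Choose a positive measure $m$ with support $Z(\mu)$, with total mass at most one and with all moments finite. Choose an even $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\{\chi=1\}=B-B$. Put
$$k(x)=\int\cos(\xi\cdot x)\,dm(\xi),\qquad u=\chi\cdot(k-2).$$
Then
$$I_u(\nu)=-2+\int|\hat\nu|^2dm+E\big[\big((1-\chi)(2-k)\big)(X-Y)\big].$$
The last two terms are nonnegative and vanish for $\nu=\mu$. Hence $\nu$ is a minimizer if and only if $\hat\nu=0$ on $Z(\mu)$ and $\nu$ is supported in a translate of $B$. The measures named in the theorem have these properties.

Conversely, let $\nu$ be a minimizer supported in $B$. By (a), $Q=\hat\nu/\hat\mu$ is entire. Fix $j$, and a real $\xi$ so small that $|\xi\cdot x|\le1$ on $B$. For real $y$, condition (b) with $\varepsilon=1/(1+|y|)$ gives
$$|\hat\mu(\xi+iye_j)|\ge\cos(1)\int e^{-yx_j}d\mu(x)\ge c'(1+|y|)^{-N}\max_{x\in B}e^{-yx_j}.$$
Therefore $q(t)=Q(\xi+te_j)$ satisfies $|q(iy)|\le C(1+|y|)^N$.

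In both the upper and the lower half-plane, $q$ is a quotient of bounded holomorphic functions. By Krein's theorem, an entire function with this property has exponential type $\limsup_{|y|\to\infty}|y|^{-1}\log|q(iy)|$; see Rosenblum and Rovnyak (1994, Chapter 6). So $q$ has type zero, and by the Phragmén–Lindelöf principle it is a polynomial of degree at most $N$.

Thus $\partial_j^{\lfloor N\rfloor+1}Q$ vanishes on an open subset of $\mathbb R^d$, and hence everywhere. It follows that $Q(\zeta)=P(-i\zeta)$ for a polynomial $P$ of the stated degrees. Its coefficients are real because $\mu$ and $\nu$ are real, and $P(0)=1$. ∎

## 3. The Real Zeros

In this section $\mu$ is uniform on $K=-K$, and $\kappa=(2\pi)^{-d}\operatorname{vol}(K)$. If $\Phi$ is the Fourier transform of a square integrable function supported in $K$, Plancherel's theorem gives
$$\kappa\int_{\mathbb R^d}\hat\mu(\xi)\Phi(\xi)\,d\xi=\Phi(0).\tag{1}$$

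**PROPOSITION** *Suppose that $\hat\mu=GH$, where $G$ and $H$ are even entire functions, real on $\mathbb R^d$, with $G(0)=H(0)=1$ and $|G(\zeta)|,|H(\zeta)|\le e^{\tau|\zeta|}$ for some $\tau$. If $H\ge0$ on $\mathbb R^d$, then $H=1$.*

The plan is to insert $\Phi=G\cdot H(\cdot+\eta)$ in (1). This would give
$$H(\eta)=\int_{\mathbb R^d}H(\xi+\eta)\rho(\xi)\,d\xi,\qquad \rho=\kappa G^2H\ge0,\tag{2}$$
and the nonnegative solutions of such an equation are known. But $G$ and $H$ might separately grow exponentially on $\mathbb R^d$, so the insertion needs justification. Lemma 1 will give (2) for small $\eta$, and Lemma 2 will extend it to all $\eta$.

We use one standard estimate. If $\Phi$ is the Fourier transform of an integrable function supported in the ball $\{|x|\le\tau\}$, then
$$|\Phi(\xi+z)|\le Ce^{C|z|}\int|\Phi(\xi+\eta)|(1+|\eta|)^{-n}d\eta,\qquad \xi\in\mathbb R^d,\ z\in\mathbb C^d,\tag{3}$$
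with $C=C(\tau,n,d)$. To see this, write $\Phi=(2\pi)^{-d}\Phi*\hat\chi$, where $\chi\in C_c^\infty$ equals one on the ball, and use $|\hat\chi(z-\eta)|\le Ce^{C|z|}(1+|\eta|)^{-n}$.

**LEMMA 1** *Let $g,h$ be entire on $\mathbb C$, and let $b>0$, $R\ge2$, $M\ge R^{-bR}$. Suppose that*
$$|g(z)|,\,|h(z)|\le R^{bR},\qquad |g(z)h(z)|\le Me^{b|z|}\qquad(|z|\le2R).$$
*Then $|g(0)h(s)|\le e^{2b}MR^{4b|s|}$ for all complex $s$ with $|s|\le1$.*

PROOF. After a rotation we may assume $0<s\le1$. On the half-disc $\{\operatorname{Re}w>0,\ |w|<R\}$ consider the holomorphic function
$$\psi(w)=g(s/2-w)\,\overline{h(s/2+\bar w)}.$$
For $w=iy$ the two arguments coincide, so $\log|\psi(iy)|\le\log M+b+b|y|$. On the circular arc, $\log|\psi|\le\log M+3bR\log R$.

The functions
$$v_1(w)=\tfrac2\pi\operatorname{Re}\big(w\log(R/w)\big),\qquad v_2(w)=\tfrac4\pi\operatorname{Re}\arctan(w/R)$$
are harmonic and nonnegative in the half-disc. We have $v_1(iy)=|y|$, and $v_2=1$ on the open arc. By the maximum principle,
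$$\log|\psi|\le\log M+b+bv_1+3bR(\log R)\,v_2.$$
Now take $w=s/2$, where $v_1\le1+s\log R$ and $v_2\le s/R$. ∎

The next lemma bounds integrals of absolute values by signed integrals. It is modelled on Landau's argument that the Laplace transform of a positive measure converges as far along the real axis as it continues analytically. We put $0^0=1$.

**LEMMA 2** *For each $\tau>0$ there are constants $C,L,\delta>0$ with the following property. Let $g,h$ be entire functions of exponential type, real on $\mathbb R$. Suppose that $gh$ has type at most $\tau$ and is nonnegative on $\mathbb R$, and that $gh^{(k)}\in L^1(\mathbb R)$ for all $k\ge0$. Then the numbers*
$$T_k=2\int gh^{(k)}+(Lk)^k\int gh,\qquad k=0,2,4,\dots,$$
*are nonnegative, and*
$$\int|g(t)h(t+s)|\,dt\le C\sum_{k\text{ even}}T_k\frac{|s|^k}{k!}\qquad(s\in\mathbb C,\ |s|\le\delta).$$

PROOF. All constants below depend only on $\tau$. We may assume that $\Psi=gh$ is not identically zero. By the Paley–Wiener theorem, $\Psi$ is the transform of a continuous function supported in $[-\tau,\tau]$. Put
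$$W(x)=(1+|x|)^{-4},\qquad \Psi^*(t)=\max_{x\in\mathbb R}\Psi(x)W(t-x).$$
Note that $W(x+y)\ge W(x)W(y)$. From (3) with $n=6$ we get
$$|\Psi(t+z)|\le Ce^{C|z|}\Psi^*(t).\tag{4}$$

*A partition of the line.* Call $x$ a peak if $\Psi(x)=\Psi^*(x)$. Any $x$ attaining the maximum that defines $\Psi^*(t)$ is a peak, because for all $y$
$$\Psi(y)W(x-y)W(t-x)\le\Psi(y)W(t-y)\le\Psi(x)W(t-x).$$
By (4) and Cauchy's estimate there is $c\in(0,1)$ such that every peak satisfies
$$|\Psi(x+z)-\Psi(x)|\le\tfrac12\Psi(x)\qquad(|z|\le c).\tag{5}$$

Choose a maximal set $\{x_i\}$ of peaks with mutual distances at least $2c$. Every peak lies within distance 2 of some $x_i$. Hence every $t$ satisfies
$$\Psi^*(t)\le3^8\,\Psi(x_i)W(t-x_i)\tag{6}$$
for some $i$. Inequality (6) also holds whenever $|t-x_i|<c$. We can therefore partition $\mathbb R$ into Borel sets $E_i\supset(x_i-c,x_i+c)$ such that (6) holds on $E_i$. By (5),
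$$p_i:=\int_{E_i}\Psi\ge c\,\Psi(x_i).$$

*The effect of a shift on one piece.* Put $a_i=h'(x_i)/h(x_i)\in\mathbb R$ and
$$g_i(z)=e^{a_iz}\frac{g(x_i+z)}{g(x_i)},\qquad h_i(z)=e^{-a_iz}\frac{h(x_i+z)}{h(x_i)}.$$
Their product is $\Psi(x_i+z)/\Psi(x_i)$. By (4), (5) and Jensen's formula, it has no zeros in $|z|\le c$ and at most $Cr$ zeros in $|z|\le r$, for every $r$. Moreover $h_i'(0)=0$ and $|g_i'(0)|=|\Psi'(x_i)|/\Psi(x_i)\le C$. Hadamard's factorization and the usual bound for canonical products of genus one give
$$\log|g_i(z)|,\ \log|h_i(z)|\le C|z|\log(2+|z|).$$

Let $t\in E_i$ and $y=t-x_i$. By the last bound, (4) and (6), Lemma 1 applies to $g_i(y+\cdot)$ and $h_i(y+\cdot)$ with $R=2+|y|$, $M=CW(y)$ and some $b=b(\tau)\ge2$. For $|s|\le\delta:=1/(2b)$ it yields
$$|g_i(y)h_i(y+s)|\le C(1+|y|)^{-2}.$$
Since $g(t)h(t+s)=\Psi(x_i)e^{a_is}g_i(y)h_i(y+s)$, we obtain
$$\int_{E_i}|g(t)h(t+s)|\,dt\le C_1p_ie^{a_i\operatorname{Re}s}\qquad(|s|\le\delta).\tag{7}$$

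*The moments of the $a_i$.* The function
$$V_i(s)=e^{-a_is}\int_{E_i}g(t)h(t+s)\,dt$$
is holomorphic for $|s|<\delta$, with $V_i(0)=p_i$ and $|V_i|\le C_1p_i$. Put $L=(2C_1+1)/\delta$. For even $k$, Leibniz's rule and Cauchy's estimates give
$$\Big|\int_{E_i}gh^{(k)}-p_ia_i^k\Big|\le C_1p_i\sum_{j=1}^k(k/\delta)^j|a_i|^{k-j}\le\tfrac12p_i\max(|a_i|,Lk)^k.$$
Hence $p_ia_i^k\le2\int_{E_i}gh^{(k)}+(Lk)^kp_i$. Summing over $i$ gives $0\le\sum_ip_ia_i^k\le T_k$. Finally, sum (7) over $i$, use $e^{a_i\operatorname{Re}s}\le2\cosh(a_i|s|)$, and expand the hyperbolic cosine. ∎

PROOF OF THE PROPOSITION. Fix a unit vector $\theta\in\mathbb R^d$. Call $s_0\in\mathbb R$ *regular* if, for $s$ in some complex disc about $s_0$, the integrals $\int\rho(\xi)|H(\xi+s\theta)|\,d\xi$ are bounded and (2) holds with $\eta=s\theta$.

*Step 1: zero is regular.* Put $\Phi_s(\zeta)=G(\zeta)H(\zeta+s\theta)$. We apply Lemma 1 twice to
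$$g(z)=G(\zeta+z\theta),\qquad h(z)=H(\zeta+z\theta),\qquad R=2+|\zeta|,$$
with a sufficiently large $b$ independent of $\zeta$.

First take $M=\exp(\max_{x\in K}x\cdot\operatorname{Im}\zeta)$. For $|s|\le1$ we get
$$|\Phi_s(\zeta)|\le e^{2b}(2+|\zeta|)^{4b}\exp\big(\max_{x\in K}x\cdot\operatorname{Im}\zeta\big).$$
Since $K$ is convex, the Paley–Wiener–Schwartz theorem shows that $\Phi_s$ is the transform of a Schwartz distribution supported in $K$.

Next let $\zeta=\xi$ be real. By (3) we may take
$$M=M(\xi)=C\int|\hat\mu(\xi+\eta)|(1+|\eta|)^{-d-1}d\eta.$$
This is at least $c(1+|\xi|)^{-d-1}$, so $M\ge R^{-bR}$ for large $b$. We obtain
$$|\Phi_s(\xi)|\le C(1+|\xi|)^{1/4}M(\xi)\qquad(|s|\le1/(16b)).\tag{8}$$

By Plancherel's theorem, $\int|\xi|^{1/2}|\hat\mu|^2d\xi$ is a constant multiple of
$$\int\operatorname{vol}\big(K\triangle(K+x)\big)\,|x|^{-d-1/2}dx.$$
This is finite, because the volume is $O(\min(|x|,1))$. The right side of (8) is at most a constant times the convolution of $(1+|\cdot|)^{1/4}|\hat\mu|\in L^2$ with $(1+|\cdot|)^{-d-3/4}\in L^1$. So the functions $\Phi_s$ in (8) are bounded in $L^2$. Since $\rho(\xi)H(\xi+s\theta)=\kappa\hat\mu(\xi)\Phi_s(\xi)$, the Cauchy–Schwarz inequality and (1) show that zero is regular.

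*Step 2: every real number is regular.* Let $s_0$ be regular. By Cauchy's formula and Fubini's theorem, each function $\rho\cdot\partial_\theta^kH(\cdot+s_0\theta)$ is integrable, with integral $\partial_\theta^kH(s_0\theta)$. Thus, for almost every $\xi'\in\theta^\perp$, Lemma 2 applies with type $4\tau$ to
$$g(t)=\rho(\xi'+t\theta),\qquad h(t)=H(\xi'+(t+s_0)\theta).$$
Here the hypothesis $H\ge0$ gives $gh\ge0$. As the $T_k$ are nonnegative, we may integrate over $\xi'$ term by term:
$$\int\rho(\xi)|H(\xi+(s_0+s)\theta)|\,d\xi\le C\sum_{k\text{ even}}\big(2\partial_\theta^kH(s_0\theta)+(Lk)^kH(s_0\theta)\big)\frac{|s|^k}{k!}.$$

Since $H$ is entire, the right side is bounded for $|s|\le\delta_1:=\min(\delta,1/(3L))$. The integral without absolute values is then holomorphic for $|s|<\delta_1$, and it equals $H((s_0+s)\theta)$ by the identity theorem. So every real number at distance less than $\delta_1$ from $s_0$ is regular. Because $\delta_1$ does not depend on $s_0$, every real number is regular. As $\theta$ was arbitrary, (2) holds for all $\eta\in\mathbb R^d$.

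*Step 3: conclusion.* We use the theorem of Deny (1960). For a positive Radon measure with support $\mathbb R^d$, finite or not, every nonnegative continuous function that equals its convolution with that measure is a mixture of real exponentials. Since $\rho>0$ almost everywhere, (2) gives
$$H(\eta)=\int e^{a\cdot\eta}d\sigma(a)$$
for a positive measure $\sigma$, of total mass $H(0)=1$.

Suppose that $\sigma\ne\delta_0$. Since $H$ is even, there are a direction $\theta$ and $c>0$ with $H(t\theta)\ge ce^{c|t|}$ for real $t$. As $|\hat\mu|\le1$ on $\mathbb R^d$, the function $G(t\theta)$ decays exponentially. Its Fourier transform is therefore real analytic. It also has compact support, since $G$ has exponential type. So $G(t\theta)$ vanishes identically, contradicting $G(0)=1$. ∎

PROOF OF THEOREM 2. Write the zero divisor of $\hat\mu$ as a locally finite sum $\Delta=\sum m_YY$ of irreducible complex hypersurfaces. Call $Y$ *real* if it contains a nonempty $(d-1)$-dimensional real analytic submanifold $S$ of $\mathbb R^d$. Holomorphic functions vanishing on $S$ vanish on its local complexification. This complexification therefore lies in $Y$, and by irreducibility an entire function vanishing on $S$ vanishes on all of $Y$. So it suffices to prove that every $Y$ is real and has $m_Y=1$.

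Let $\Delta_1$ be the sum of the real $Y$ with $m_Y\ge2$, let $\Delta_2$ be the sum of the $Y$ that are not real, and let $\Delta_3=\Delta-2\Delta_1-\Delta_2$. These divisors are nonnegative, avoid the origin, and are invariant under negation and conjugation.

A nonnegative divisor dominated by that of an entire function of order at most one is itself the divisor of such a function. This is Lelong's theorem on canonical functions; see Lelong and Gruman (1986, Chapter 3). Choose such functions $H_j$ for the $\Delta_j$. After multiplication by exponentials of affine functions, we have $H_j(0)=1$ and $\nabla H_j(0)=0$.

The zeros of $t\mapsto H_j(t\zeta)$ come in pairs $\pm t_k$, so Hadamard's theorem gives
$$H_j(\zeta)=\prod_k(1-t_k^{-2}).\tag{9}$$
The same formula holds for $\hat\mu$. Hence the $H_j$ are even and real on $\mathbb R^d$, and $\hat\mu=H_1^2H_2H_3$. By Jensen's formula for $\hat\mu(t\zeta)$, the number $n(r)$ of the $t_k$ with $|t_k|\le r$ is at most $Cr|\zeta|$. Therefore
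$$\log|H_j(\zeta)|\le\int_0^\infty\frac{2n(r)}{r(1+r^2)}\,dr\le\pi C|\zeta|.$$

The real zero set of $H_2$ is a real analytic set, and hence a locally finite union of real analytic submanifolds. None of these has dimension $d-1$, since by Baire's theorem an open piece of it would lie in a single component of $\Delta_2$. The real zero set thus has codimension at least two and does not disconnect $\mathbb R^d$. So $H_2\ge0$ on $\mathbb R^d$.

The Proposition, with $H=H_1^2H_2$ and $G=H_3$, now gives $\Delta_1=\Delta_2=0$. ∎

## 4. Examples

**EXAMPLE 1 (CONT.)** We prove Theorem 1. Condition (a) of Theorem 3 is Theorem 2. Condition (b) holds with $N=d$, because $K$ contains $x+\varepsilon(K-x)$ for every $x\in K$ and $0<\varepsilon\le1$.

Suppose that $\nu=P(D)\mu$ is a probability measure, with $P(0)=1$. In the interior of $K$ the density of $\mu$ is constant, so $\nu=\mu$ there. This accounts for all the mass of $\nu$, and hence $\nu=\mu$. ∎

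**EXAMPLE 2** A smooth kernel can have a fractal as its only minimizer, up to translation. Let $\mu_1$ be the law of $\sum_{k\ge0}\pm\lambda^k$ with independent fair signs. Assume that $0<\lambda<1/2$ and that no power $\lambda^k$, $k\ge1$, is a ratio of odd integers; for instance, take $\lambda=1/4$.

Then $\hat\mu_1(t)=\prod_k\cos(\lambda^kt)$ has only real simple zeros, so $\mu=\mu_1^{\otimes d}$ satisfies (a). It satisfies (b) with $N=\log2/\log(1/\lambda)<1$. In Theorem 3 we must therefore have $P=1$, and the minimizers are exactly the translates of $\mu$.

The support has Hausdorff dimension $dN$, which takes all but countably many values in $(0,d)$. Fractal behaviour for certain repulsive-attractive potentials was found earlier by Carrillo and Shu (2023).

**EXAMPLE 3** We return to Mattner's setting on the line. Call a law $\mu$ with mean 0 and variance 1 *characterizable* if there is a continuous $u$ with $|u(x)|\le A(1+x^2)$ such that the minimizers of $I_u$ under these two constraints are exactly $\mu$ and its reflection.

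We consider laws whose density $f$ and distribution function $F$ satisfy Cheeger's inequality
$$f\ge c\min(F,1-F)\quad\text{almost everywhere, for some }c>0.\tag{10}$$
All log-concave densities do. Under (10) the support is an interval $J$.

**THEOREM 4** *Let $\mu$ have mean 0 and variance 1 and satisfy (10). If $\mu$ is characterizable, then*

*(i) $J$ is bounded;*

*(ii) all complex zeros of $\hat\mu$ are real and simple;*

*(iii) $\mu+aD\mu+\frac12a^2D^2\mu$ is not a positive measure for any real $a\ne0$.*

*Conversely, if (i)–(iii) and the endpoint condition (b) of Theorem 3 hold, then $\mu$ is characterizable, with $u\in C_c^\infty$.*

By Hadamard's theorem, (ii) forces $\mu$ to be symmetric. Condition (ii) is related to the Carathéodory–Fejér theorem on Toeplitz matrices and to its continuous version by Connes and van Suijlekom (2025). Those results concern simple extreme eigenvalues, without positivity or moment constraints.

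PROOF. Let $u$ characterize $\mu$. We may take $u$ even. We begin with the multiplier relation. Perturbing $\mu$ to $(1+\varepsilon\varphi)\mu$, with $\varphi$ bounded and orthogonal to $1,x,x^2$, shows that $u*\mu=c_0+c_1x+c_2x^2$ on $J$.

Choose bounded $\varphi_1,\varphi_2$ with $\int x^j\varphi_i\,d\mu=\delta_{ij}$ for $j=0,1,2$. The law $(1+\varepsilon\varphi_1+\varepsilon^2\varphi_2)\mu$ has variance 1, so a translate of it is admissible. This gives $c_1=0$. Hence $w=u-c_2x^2-c_0+c_2$ satisfies
$$w*\mu=0\quad\text{on }J.\tag{11}$$
Since $I_u-I_w$ is constant on laws of variance 1, every probability measure $\nu$ satisfies
$$\operatorname{Var}\nu=1,\quad I_w(\nu)=0\quad\Longrightarrow\quad|\hat\nu|=|\hat\mu|\text{ on }\mathbb R.\tag{12}$$

*Proof of (i).* Suppose that $J$ is unbounded, say to the right. By (11), $\iint w(x-y+a)\,d\mu(x)\,d\mu(y)=0$ for $a\ge0$, and by evenness for all $a$. So $I_w(\mu*\sigma)=0$ for every compactly supported signed measure $\sigma$.

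Choose $h$ with $e^{ch}=5$, and put
$$k=\sum_{j=0}^4(-1)^j\binom4j1_{(jh,(j+1)h]}.$$
Its moments of orders 0, 1 and 2 vanish. With $m_j=F(x-jh)-F(x-(j+1)h)$, we have
$$k*\mu(x)\ge m_0+m_4-4(m_1+m_3).$$
Let $x_0$ be the median. For $x\le x_0$, (10) gives $F(x)\ge5F(x-h)$, whence $m_0\ge4(m_1+m_3)$. Likewise $m_4\ge4(m_1+m_3)$ for $x\ge x_0+5h$. Between these ranges $f$ is bounded away from zero.

Thus $\nu=\mu+\varepsilon k*\mu$ is a probability measure for all small $\varepsilon>0$. By (12), $|1+\varepsilon\hat k|=1$ near the origin for all these $\varepsilon$. This forces $k=0$, a contradiction.

*Proof of (ii).* If $|g|\le Cf$ and $\hat g(z)=0$, then
$$g_1(x)=\int_{-\infty}^xe^{iz(y-x)}g(y)\,dy=-\int_x^\infty e^{iz(y-x)}g(y)\,dy$$
has transform $\hat g(t)/(i(z-t))$, and $|g_1|\le C'f$ by (10). Partial fractions now give the following fact. If $S$ is a rational function, bounded at infinity, and $S\hat\mu$ is entire, then $S\hat\mu=\hat g_S$ with $|g_S|\le C_Sf$.

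Let $z$ be a nonreal or multiple zero of $\hat\mu$. It is not purely imaginary, and $-\bar z$ is a zero of the same multiplicity. Write
$$p(t)=(1-t/z)(1+t/\bar z)=1+i\alpha_0t-\beta_0t^2,$$
where $\alpha_0$ is real and $\beta_0>0$. Take $q(t)=1+i\alpha t-\beta t^2$, with real $(\alpha,\beta)$ close to $(\alpha_0,\beta_0)$ and
$$\alpha^2-2\beta=\alpha_0^2-2\beta_0,\qquad\beta\ne\beta_0.$$
The function $g_{q/p}$ is real and depends affinely on $(\alpha,\beta)$. By the bound above, it is the density of a probability measure $\nu$. On $\mathbb R$ we have $|q|^2-|p|^2=(\beta^2-\beta_0^2)t^4$. So $\nu$ has variance 1 and $|\hat\nu|\ne|\hat\mu|$.

On the other hand, $|q/p|^2=2\operatorname{Re}S$ on $\mathbb R$ for some $S$ as above. If $z$ is real, take for $S$ one half of the rational function that equals $|q/p|^2$ on $\mathbb R$. Otherwise, take the principal parts of that function at $z$ and $-\bar z$, plus half its value at infinity. Then $|\hat\nu|^2=2\operatorname{Re}(\hat g_S\overline{\hat\mu})$, and (11) gives
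$$I_w(\nu)=2\operatorname{Re}\int g_S\cdot(w*\mu)=0.$$
This contradicts (12).

*Proof of (iii).* Suppose that $\nu=(1+aD+\frac12a^2D^2)\mu$ is positive. It is a probability measure on $J$, and $|\hat\nu|^2=(1+a^4t^4/4)|\hat\mu|^2$, so its variance is 1. By (11), $w*\nu$ vanishes in the interior of $J$, and by continuity on $J$. Thus $I_w(\nu)=0$, and (12) gives $a=0$.

*The converse.* Let $J=[l,r]$. Condition (ii) implies (a), so we may take $u$ from Theorem 3. Let $\nu=P(D)\mu$ be a probability measure of variance 1, where $P(x)=1+p_1x+\dots+p_mx^m$ has degree $m$. We must show that $P=1$. Equality of the variances means $p_2=p_1^2/2$, so for $m\le2$ this follows from (iii).

Suppose that $m\ge3$. Let $\Gamma$ be the fundamental solution of $P(D)$ supported in $[0,\infty)$. It is analytic there, with leading term $x^{m-1}/(p_m(m-1)!)$, and $f=\Gamma*\nu$. Positivity of $f$ just to the right of $l$ gives $p_m>0$. The reflected argument at $r$ gives $(-1)^mp_m>0$. So $m\ge4$ and $f\in C^2(\mathbb R)$.

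Since $(m-1)^2<2(m-1)(m-2)$, we have $\Gamma>0$ and $\Gamma'^2<2\Gamma\Gamma''$ on some interval $(0,\eta]$. Hence $\Gamma+a\Gamma'+\frac12a^2\Gamma''\ge0$ there for every real $a$. Convolving with $\nu$, we find that $f+af'+\frac12a^2f''\ge0$ on $[l,l+\eta]$. The same holds on a fixed interval next to $r$. On the rest of $J$ the density is bounded away from zero, so the inequality holds there for small $a$. This contradicts (iii). ∎

**EXAMPLE 4** Consider the densities proportional to $(1-x^2)^\alpha$ on $(-1,1)$, with $\alpha>-1$, rescaled to variance 1. *They are characterizable if and only if $\alpha\le2$.*

All the conditions are invariant under scaling, and (10), (b) and (i) are clear. The characteristic function is a multiple of $t^{-\alpha-1/2}J_{\alpha+1/2}(t)$, where $J_{\alpha+1/2}$ is the Bessel function, so (ii) holds. It remains to decide (iii).

If (iii) fails, then $\hat\mu(t)=O(t^{-2})$, so $f$ is continuous on $\mathbb R$. Thus (iii) holds for $\alpha\le0$. For $\alpha>0$, put $y=1-x^2$. On $(-1,1)$ the function $f+af'+\frac12a^2f''$ is a positive multiple of
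$$y^{\alpha-2}\Big[(y-a\alpha x)^2+a^2\alpha\big((\alpha-2)x^2-y\big)\Big].$$
If $\alpha\le2$ and $a\ne0$, this is negative at the point of $(-1,1)$ where $y=a\alpha x$, so (iii) holds. If $\alpha>2$, then $f\in C^2(\mathbb R)$ and the bracket is nonnegative throughout for small $a$, so (iii) fails.
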